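\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\mb}{\mathbb}
\newcommand{\rar}{\rightarrow}
\newcommand{\tri}{\triangleq}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cP}{\mathcal{P}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\begin{document}

\title{Information Structures of Feedback Capacity for Channels with Finite Input Memory: A Short Proof by Matching Marginals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a feedback channel on Polish alphabets whose distribution depends on the past outputs, the current input and the $L$ preceding inputs, and a nonnegative transmission cost which depends on the outputs, the current input and the $N$ preceding inputs. The main theorem of Charalambous, Kourtellaris and Tzortzis states that the finite horizon supremum of directed information,
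\[
I(A^n\rar B^n)\tri\sum_{i=0}^n I(A^i;B_i|B^{i-1}),
\]
is unchanged when the input may depend only on the past outputs and the last $\max\{L,N\}$ inputs. We derive this theorem, with its formulas for the output and a posteriori distributions, from one factorization of a joint distribution. The proof uses no variational equality and no optimal control theory. It also removes the Lagrange duality condition assumed in the constrained case.

The underlying device, matching marginals, is due to Derman and Strauch, and it has been applied before to special feedback channels. The proof is much shorter than the only derivation we know at this generality. Compared with the known proof for finite alphabets without cost, it saves only the surrounding computations: the central induction is the same.
\end{abstract}

\section{Introduction}

A communication system with noiseless feedback is specified by input alphabets ${\mb A}_i$, output alphabets ${\mb B}_i$, a distribution $\nu$ of the initial data $(A^{-1},B^{-1})$, and two sequences of conditional distributions,
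\[
Q_i(db_i|b^{i-1},a^i),\qquad P_i(da_i|a^{i-1},b^{i-1}),\qquad i=0,\ldots,n,
\]
where $a^i\tri(\ldots,a_{-1},a_0,\ldots,a_i)$ and similarly for $b^i$. The first sequence is the channel, which is given. The second is the channel input distribution $P$, which is to be chosen. We write $\cP_{[0,n]}$ for the set of all such $P$. Given cost functions $\gamma_i\geq0$ and a level $\kappa\in[0,\infty)$, the admissible choices are
\begin{equation}\label{eq:cost}
\cP_{[0,n]}(\kappa)\tri\Big\{P\in\cP_{[0,n]}:\ \frac1{n+1}\sum_{i=0}^n\EE^P\gamma_i(A^i,B^i)\leq\kappa\Big\}.
\end{equation}
The Finite Transmission Feedback Information (FTFI) capacity, without and with transmission cost, is the supremum of directed information \cite{marko,massey},
\begin{equation}\label{eq:FTFI}
C^{FB}_{A^n\rar B^n}\tri\sup_{\cP_{[0,n]}}I(A^n\rar B^n),\qquad
C^{FB}_{A^n\rar B^n}(\kappa)\tri\sup_{\cP_{[0,n]}(\kappa)}I(A^n\rar B^n).
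\end{equation}
The part of the history $(a^{i-1},b^{i-1})$ on which $P_i$ depends is its \emph{information structure}. The question is how much of the history can be discarded without lowering (\ref{eq:FTFI}).

\subsection{Literature Review}

Charalambous, Kourtellaris and Tzortzis \cite[Theorem III.2]{CKT} answer this question for channels and costs with finite input memory on Polish alphabets. Their proof writes directed information as an infimum over auxiliary output distributions \cite{CS} and bounds a sup-inf by an inf-sup. It then applies Markov decision theory to the inner problem. The cost constraint is handled by assuming that there is no Lagrange duality gap. The same paper gives a preliminary argument, without cost, based on the recursion for the a posteriori distribution. Channels and costs without input memory are treated in \cite{KC}.

An older approach compares strategies directly. Derman and Strauch \cite{DS} showed that the state-action marginals of any policy in a Markov decision process are reproduced by a randomized Markov policy; see \cite{Strauch} for Borel spaces. In information theory, Yang, Kav\v{c}i\'c and Tatikonda obtained reductions of this kind for finite-state machine channels \cite{YKT05} and for power-constrained Gaussian channels \cite{YKT07}.

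The closest earlier proof, and the shortest we know, is that of Permuter, Cuff, Van Roy and Weissman \cite[Theorem 3]{PCVW}. It concerns unifilar channels with finite alphabets and no cost. Related finite alphabet results appear in \cite{CB} and \cite[Proposition 1]{TSS}, and \cite{survey} is a recent survey. We know of no derivation of the full theorem of \cite{CKT} outside that paper.

\subsection{Channel Models and Transmission Cost Functions}

We keep the names of the classes used in \cite{CKT}. The integers $K,L,M,N$ are finite and nonnegative, and $a_j^k\tri(a_j,\ldots,a_k)$.

\noindent{\bf Channel Distributions.}
\[
\mbox{\bf Class A: } Q_i(db_i|b^{i-1},a_{i-L}^i),\qquad
\mbox{\bf Class C: } Q_i(db_i|b_{i-M}^{i-1},a_{i-L}^i).
\]
{\bf Transmission Cost Functions.}
\[
\mbox{\bf Class A: } \gamma_i(a_{i-N}^i,b^i),\qquad
\mbox{\bf Class C: } \gamma_i(a_{i-N}^i,b_{i-K}^i).
\]
Class C is contained in Class A. The remaining Class B has unbounded input memory, and \cite{CKT} claims no reduction for it.

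\subsection{Methodology \& Main Results}

Theorem~\ref{thm:main} is the theorem of \cite{CKT} for Class A, without the duality condition. Its proof runs as follows. Put $m=\max\{L,N\}$ and $S_i=(A_{i-m}^{i-1},B^{i-1})$. For every input distribution,
\begin{equation}\label{eq:intro}
\PP_{S_i,A_i,B_i}=\PP_{S_i}\otimes\PP_{A_i|S_i}\otimes Q_i .
\end{equation}
Read as a recursion in $i$, this identity shows that the kernels $\PP_{A_i|S_i}$ determine each distribution $\PP_{S_i,A_i,B_i}$. They therefore determine the directed information and the cost. Conditioned on $B^{i-1}$, the same identity gives the output distribution and the a posteriori recursion.

The obstacle emphasized in \cite{CKT} is that the pay-off depends on the strategy through the output distribution. It does not arise here, because the two strategies we compare have the same output distribution. No optimization problem is solved, so the variational equalities, the sup-inf bound, Markov decision theory and the Lagrange multiplier are all unnecessary.

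The gain over \cite{PCVW} is smaller. There, the corresponding conclusions come from an expansion in entropies, an induction and a computation with Bayes' rule (equations (22), (23)--(24) and (35) of the arXiv version). Here they all come from (\ref{eq:intro}), without entropies or densities, so general alphabets and costs require no further work. However, the choice of kernels and the induction in Lemma~\ref{lem:match} are those of \cite{DS,PCVW}. We have not found a simpler replacement for that step, and we claim no novelty for it.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:A} contains the complete proof. Sections~\ref{sec:C} and~\ref{sec:D} apply the same lemma to two other structural results of \cite{CKT}: Class C with $L=N=0$, and recursive models whose finite-order Markov noise can be recovered by the encoder.

\section{Extremum Problems of Directed Information}\label{sec:prelim}

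All alphabets are Polish spaces, and hence so are the spaces of histories. All maps and stochastic kernels are Borel measurable. An empty block such as $a_i^{i-1}$ is a constant. Costs and information may take the value $+\infty$, and $\sup\emptyset=-\infty$.

\noindent{\bf Conditional Distributions.} The proof of the main theorem uses one standard fact \cite[Theorems 6.3 and 6.4]{Kallenberg}. If the random variables $X,Y$ take values in Polish spaces, then there is a stochastic kernel $\PP_{Y|X}$ such that
\begin{equation}\label{eq:dis}
\PP_{X,Y}(dx,dy)=\PP_X(dx)\otimes\PP_{Y|X}(dy|x),
\end{equation}
and any two such kernels agree for $\PP_X$-almost all $x$.

\noindent{\bf Joint and Marginal Distributions.} Each $P\in\cP_{[0,n]}$ induces the joint distribution
\begin{equation}\label{eq:joint}
\PP^P(da^n,db^n)\tri\nu(da^{-1},db^{-1})\otimes\bigotimes_{i=0}^n\Big(P_i(da_i|a^{i-1},b^{i-1})\otimes Q_i(db_i|b^{i-1},a^i)\Big).
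\end{equation}
We write $\EE^P$ for its expectation, and $\Pi_i^P(db_i|b^{i-1})$ for the conditional distribution of $B_i$ given $B^{i-1}$ under $\PP^P$.

\noindent{\bf Directed Information.} Let $D(q\|r)\tri\int\log(dq/dr)\,dq$ if $q\ll r$, and $D(q\|r)\tri+\infty$ otherwise. This function of $(q,r)$ is nonnegative and lower semicontinuous, hence Borel \cite[Lemma 1.4.3]{DE}. The pay-off in (\ref{eq:FTFI}) is
\begin{equation}\label{eq:DI}
I^P(A^n\rar B^n)\tri\sum_{i=0}^n\EE^P D\big(Q_i(\cdot|B^{i-1},A^i)\,\big\|\,\Pi_i^P(\cdot|B^{i-1})\big).
\end{equation}
Its $i$th term is $I(A^i;B_i|B^{i-1})$. This is the expectation $\EE^P\log\frac{dQ_i}{d\Pi_i^P}(B_i)$ used in \cite{CKT}, with the integration over $B_i$ done first.

\section{Characterization of FTFI Capacity}

\subsection{Class A Channels with Class A Transmission Costs}\label{sec:A}

\begin{definition}[State process]\label{def:state}
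Let $S_i=\sigma_i(A^{i-1},B^{i-1})$, $i=0,\ldots,n+1$, where the $\sigma_i$ are maps into Polish spaces, and put $Z_i\tri(S_i,A_i,B_i)$. We call $\{S_i\}$ a \emph{state process} if, for $i=0,\ldots,n$,

(S1) the channel has the form $Q_i(db_i|s_i,a_i)$;

(S2) $S_{i+1}$ is a fixed function of $Z_i$.
\end{definition}

\begin{lemma}[Matching marginals, after \cite{DS,PCVW}]\label{lem:match}
Let $\{S_i\}$ be a state process and let $P\in\cP_{[0,n]}$. Let $\pi\in\cP_{[0,n]}$ be the input distribution whose $i$th kernel is $\pi_i(da_i|s_i)\tri\PP^P_{A_i|S_i}(da_i|s_i)$. Then each $Z_i$ has the same distribution under $\PP^\pi$ as under $\PP^P$.
\end{lemma}

\begin{proof}
Under both $\PP^P$ and $\PP^\pi$, the conditional distribution of $A_i$ given $S_i$ is $\pi_i$. For $\PP^P$ this is the definition of $\pi_i$, and for $\PP^\pi$ it follows from (\ref{eq:joint}). Under both, the conditional distribution of $B_i$ given $(S_i,A_i)$ is $Q_i$, by (\ref{eq:joint}) and (S1). Hence both satisfy
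\begin{equation}\label{eq:key}
\PP_{Z_i}(ds_i,da_i,db_i)=\PP_{S_i}(ds_i)\otimes\pi_i(da_i|s_i)\otimes Q_i(db_i|s_i,a_i).
\end{equation}
The distribution of $S_0$ is fixed by $\nu$. If the two distributions of $S_i$ agree, then so do those of $Z_i$ by (\ref{eq:key}), and those of $S_{i+1}$ by (S2). The claim follows by induction.
\end{proof}

For an integer $m\geq0$, define
\begin{align*}
\overline{\cP}^{A.m}_{[0,n]}&\tri\big\{\pi\in\cP_{[0,n]}:\ \pi_i=\pi_i(da_i|a_{i-m}^{i-1},b^{i-1}),\ i=0,\ldots,n\big\},\\
\overline{\cP}^{A.m}_{[0,n]}(\kappa)&\tri\overline{\cP}^{A.m}_{[0,n]}\cap\cP_{[0,n]}(\kappa).
\end{align*}

\begin{theorem}[Class A channels and Class A costs]\label{thm:main}
Let the alphabets be Polish, let $\nu$ be arbitrary, and let the channel be of Class A with input memory $L$. Then the following hold.

(a) Without Transmission Cost.
\begin{equation}\label{eq:a}
C^{FB}_{A^n\rar B^n}=\sup_{\pi\in\overline{\cP}^{A.L}_{[0,n]}}\ \sum_{i=0}^n\EE^\pi D\big(Q_i(\cdot|B^{i-1},A_{i-L}^i)\,\big\|\,\Pi_i^\pi(\cdot|B^{i-1})\big).
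\end{equation}

(b) With Transmission Cost. If the cost is of Class A with input memory $N$, and $m=\max\{L,N\}$, then for every $\kappa\geq0$,
\begin{equation}\label{eq:b}
C^{FB}_{A^n\rar B^n}(\kappa)=\sup_{\pi\in\overline{\cP}^{A.m}_{[0,n]}(\kappa)}\ \sum_{i=0}^n\EE^\pi D\big(Q_i(\cdot|B^{i-1},A_{i-L}^i)\,\big\|\,\Pi_i^\pi(\cdot|B^{i-1})\big).
\end{equation}
In both (a) and (b), if the supremum in (\ref{eq:FTFI}) is attained, then it is attained in the smaller set.

(c) Induced Distributions. Let $m\geq L$ and $\pi\in\overline{\cP}^{A.m}_{[0,n]}$, so that the joint distribution is (\ref{eq:joint}) with $P_i=\pi_i$. Let $\rho_i(da_{i-m}^{i-1}|b^{i-1})$ be the a posteriori distribution of $A_{i-m}^{i-1}$ given $B^{i-1}$, and put
\[
\Gamma_i(da_{i-m}^i,db_i|b^{i-1})\tri\rho_i(da_{i-m}^{i-1}|b^{i-1})\otimes\pi_i(da_i|a_{i-m}^{i-1},b^{i-1})\otimes Q_i(db_i|b^{i-1},a_{i-L}^i).
\]
Then $\rho_0$ is determined by $\nu$, and for $i=0,\ldots,n$ and $\PP^\pi$-almost all $b^{i-1}$,
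\begin{align}
\Pi_i^\pi(db_i|b^{i-1})&=\int_{{\mb A}_{i-m}^i}\Gamma_i(da_{i-m}^i,db_i|b^{i-1}),\label{eq:out}\\
\Pi_i^\pi(db_i|b^{i-1})\otimes\rho_{i+1}(da_{i-m+1}^i|b^i)&=\int_{{\mb A}_{i-m}}\Gamma_i(da_{i-m}^i,db_i|b^{i-1}).\label{eq:filter}
\end{align}
\end{theorem}

\begin{proof}
For $m\geq L$ take $S_i=(A_{i-m}^{i-1},B^{i-1})$, so that $Z_i=(A_{i-m}^i,B^i)$. Condition (S1) holds because $m\geq L$. Condition (S2) holds because $S_{i+1}$ is $Z_i$ with $A_{i-m}$ deleted.

(b) Given $P\in\cP_{[0,n]}(\kappa)$, Lemma~\ref{lem:match} provides $\pi\in\overline{\cP}^{A.m}_{[0,n]}$ under which every $Z_i$ keeps its distribution. Since $Z_i$ contains $B^i$, one kernel $\Pi_i$ serves as both $\Pi_i^P$ and $\Pi_i^\pi$. The two nonnegative quantities
\begin{equation}\label{eq:payoffs}
D\big(Q_i(\cdot|S_i,A_i)\,\big\|\,\Pi_i(\cdot|B^{i-1})\big),\qquad \gamma_i(A_{i-N}^i,B^i)
\end{equation}
are functions of $Z_i$, so their expectations under $P$ and $\pi$ agree. Thus $\pi$ has the same directed information and the same cost as $P$. This proves ``$\leq$'' in (\ref{eq:b}) and the statement on attainment. The reverse inequality holds because the smaller set is contained in the larger.

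(a) This is (b) with $N=0$ and $\gamma_i=0$.

(c) Substitute $\PP^\pi_{S_i}=\PP^\pi_{B^{i-1}}\otimes\rho_i$ in (\ref{eq:key}) to obtain $\PP^\pi_{Z_i}=\PP^\pi_{B^{i-1}}\otimes\Gamma_i$. Integrating out $a_{i-m}$ gives the distribution of $S_{i+1}$, which by definition is also $\PP^\pi_{B^{i-1}}\otimes\Pi_i^\pi\otimes\rho_{i+1}$. Uniqueness in (\ref{eq:dis}) yields (\ref{eq:filter}). Integrating out the remaining inputs yields (\ref{eq:out}).
\end{proof}

This completes the proof of the main theorem. Nothing below is needed for it.

\begin{remark}[Comments on Theorem~\ref{thm:main}]\mbox{}

(a) \emph{Form of the recursion.} In \cite{CKT}, $\rho_{i+1}$ is written as the quotient of the right sides of (\ref{eq:filter}) and (\ref{eq:out}). Equation (\ref{eq:filter}) says exactly this, with the quotient read as a Radon--Nikodym derivative in $b_i$.

(b) \emph{Initial data.} If $P_i$ already depends only on $S_i$, we may take $\pi_i=P_i$. The theorem therefore also holds under the conventions of \cite{CKT} in which $P_0$ sees only $(A_{-L}^{-1},B^{-1})$, only $B^{-1}$, or nothing.

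(c) \emph{Several constraints.} For fixed $m$, the distribution $\pi$ does not depend on the cost or on $\kappa$. It therefore preserves simultaneously any family of Class A cost constraints with input memory at most $m$.

(d) \emph{Relation to \cite{PCVW}.} That paper shows that two input distributions with the same kernels $\PP_{A_i|S_i}$ have the same marginals. It is objected in \cite[Section III-A]{CKT} that this differs from a reduction of the maximization. The first paragraph of the proof of Lemma~\ref{lem:match} supplies the link: the kernels $\pi_i$ form an input distribution, and under it $\PP_{A_i|S_i}$ is again $\pi_i$.
\end{remark}

The next two examples concern the hypotheses and the memory in Theorem~\ref{thm:main}.

\begin{example}[The duality condition can fail]
The condition assumed in \cite[Theorem III.2(b)]{CKT} is
\[
C^{FB}_{A^n\rar B^n}(\kappa)=\inf_{\lambda\geq0}\ \sup_{P\in\cP_{[0,n]}}\Big\{I^P(A^n\rar B^n)-\lambda\Big(\sum_{i=0}^n\EE^P\gamma_i-(n+1)\kappa\Big)\Big\}.
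\]
Take $n=0$, constant initial data, ${\mb A}_0=[0,1]$, $B_0={\bf 1}\{A_0>0\}$, $\gamma_0=a_0$ and $\kappa=0$. The constraint forces $A_0=0$, so the left side is $0$. The uniform distribution on $\{0,\varepsilon\}$ gives the expression in braces the value $\log2-\lambda\varepsilon/2$. Letting $\varepsilon\downarrow0$ shows that the right side is $\log2$. So Theorem~\ref{thm:main}(b) covers cases which the condition excludes.
\end{example}

\begin{example}[The memory cannot be lowered in general]
Let $n=m\geq1$ and ${\mb A}_0={\mb A}_m={\mb B}_m=\{0,1\}$, and let every other alphabet have one point. Directed information is then $I(A_0,A_m;B_m)$. Under any $\pi\in\overline{\cP}^{A.(m-1)}_{[0,n]}$, the inputs $A_0$ and $A_m$ are independent.

\emph{Case 1: $L=0$, $N=m$.} Let $B_m=A_m$ and $\kappa=0$, and let the only nonzero cost be $\gamma_m={\bf 1}\{a_m\neq a_0\}$. A uniform $A_0=A_m$ achieves $\log2$. Independent inputs which are almost surely equal are constant, and achieve $0$.

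\emph{Case 2: $L=m$, no cost.} Let $B_m=A_m$ when $A_m=A_0$, and let $B_m$ be a fair coin otherwise. Then
\[
I(A_0,A_m;B_m)=H(B_m)-\PP\{A_0\neq A_m\}\log2 .
\]
This reaches $\log2$ exactly when $A_0=A_m$ almost surely and $A_0$ is uniform. It is continuous on the compact set of product distributions, so its supremum over that set is less than $\log2$.
\end{example}

\subsection{Class C Channels with Class C Transmission Costs}\label{sec:C}

Theorem~\ref{thm:main} applies to Class C as it stands. When $L=N=0$, old outputs can be discarded as well. This is \cite[Theorem III.3]{CKT}, which is taken there from \cite{KC} and is also stated under a duality condition. We use the chain rule for Polish-valued random variables \cite[Chapter 3]{Pinsker},
\[
I(X,Y;U|W)=I(X;U|W)+I(Y;U|X,W),
\]
in which all terms lie in $[0,\infty]$.

\begin{corollary}[Class C with $L=N=0$]
Let the channel be $Q_i(db_i|b_{i-M}^{i-1},a_i)$, let the cost be $\gamma_i(a_i,b_{i-K}^i)$, and put $J=\max\{M,K\}$. Let the encoder know $B_{-J}^{-1}$. Then
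\[
C^{FB}_{A^n\rar B^n}(\kappa)=\sup_\pi\ \sum_{i=0}^n I(A_i;B_i|B_{i-J}^{i-1}),
\]
where the supremum is over those $\pi\in\cP_{[0,n]}(\kappa)$ of the form $\pi_i(da_i|b_{i-J}^{i-1})$. For such $\pi$,
\begin{equation}\label{eq:outC}
\Pi_i^\pi(db_i|b^{i-1})=\int_{{\mb A}_i}Q_i(db_i|b_{i-M}^{i-1},a_i)\,\pi_i(da_i|b_{i-J}^{i-1}).
\end{equation}
\end{corollary}

\begin{proof}
The sequence $S_i=B_{i-J}^{i-1}$ is a state process. By (S1) and the chain rule, every input distribution satisfies
\begin{equation}\label{eq:chain}
I(A_i;B_i|S_i)=I(B^{i-1},A^i;B_i|S_i)=I(B^{i-1};B_i|S_i)+I(A^i;B_i|B^{i-1}).
\end{equation}
For $\pi$ of the stated form, (\ref{eq:outC}) follows from (\ref{eq:joint}). Its right side depends only on $s_i$, so $I(B^{i-1};B_i|S_i)=0$. The directed information of $\pi$ is therefore $\sum_iI(A_i;B_i|S_i)$.

Now let $P\in\cP_{[0,n]}(\kappa)$, and take $\pi$ from Lemma~\ref{lem:match}. The cost and the left side of (\ref{eq:chain}) depend only on the distributions of the $Z_i$, so they are the same for $P$ and $\pi$. Hence $\pi$ is admissible, and (\ref{eq:chain}) gives $I^P(A^n\rar B^n)\leq I^\pi(A^n\rar B^n)$.
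\end{proof}

\section{Recursive Nonlinear Channel Models with Correlated Noise}\label{sec:D}

Consider the model
\[
B_i=h_i(B_{i-M}^{i-1},A_{i-L}^i,V_i),\qquad i=0,\ldots,n,
\]
with Polish noise alphabets and cost $\gamma_i(a_{i-L}^i,b_{i-M}^i)$. Fix an integer $T\geq0$ and assume the following.

(D1) Given $(V_{-T}^{i-1},A^i,B^{i-1})$, the noise $V_i$ has a fixed distribution $R_i(dv_i|v_{i-T}^{i-1})$.

(D2) There are Borel maps $\overline h_i$ such that $\overline h_i(h_i(b,a,v),b,a)=v$ for all $b,a,v$.

(D3) The initial noise $V_{-T}^{-1}$ is a function of the initial data $(A^{-1},B^{-1})$, which the encoder knows.

\noindent By (D2) and (D3), $V_{-T}^{i-1}$ is a function of $(A^{i-1},B^{i-1})$. Allowing the encoder to use this past noise therefore does not enlarge $\cP_{[0,n]}$. The next statement is the structural part of \cite[Theorem V.1]{CKT}.

\begin{corollary}[Recoverable Markov noise]
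Under (D1)--(D3),
\[
C^{FB}_{A^n\rar B^n}(\kappa)=\sup_\pi\ \sum_{i=0}^nI(A_{i-L}^i,V_{i-T}^{i-1};B_i|B^{i-1}),
\]
where the supremum is over those $\pi\in\cP_{[0,n]}(\kappa)$ of the form $\pi_i(da_i|a_{i-L}^{i-1},v_{i-T}^{i-1},b^{i-1})$.
\end{corollary}

\begin{proof}
Take $S_i=(A_{i-L}^{i-1},V_{i-T}^{i-1},B^{i-1})$. By (D1), the channel is
\[
Q_i(E|s_i,a_i)=R_i\big(\{v:\ h_i(b_{i-M}^{i-1},a_{i-L}^i,v)\in E\}\,\big|\,v_{i-T}^{i-1}\big).
\]
Thus (S1) holds, and the $i$th term of (\ref{eq:DI}) is $I(A_{i-L}^i,V_{i-T}^{i-1};B_i|B^{i-1})$. By (D2), $V_i$ is a function of $Z_i$, so (S2) holds.

Given $P$, take $\pi$ from Lemma~\ref{lem:match}. Since $Z_i$ contains $(A_{i-L}^i,B^i)$, the output kernel $\Pi_i$ is common to $P$ and $\pi$, and both quantities in (\ref{eq:payoffs}), with $N=L$, are functions of $Z_i$. Hence $\pi$ has the same directed information and the same cost as $P$.
\end{proof}

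\section{Conclusion}

For channels and costs with finite input memory on Polish alphabets, every input distribution can be replaced by one with finite input memory that has the same directed information and the same cost. This fact, the output distribution and the a posteriori recursion all follow from the factorization (\ref{eq:key}). The classical argument of matching marginals therefore proves the main theorem of \cite{CKT} in full, without its duality condition. We have not addressed the Gaussian separation principle of \cite{CKT}, or the coding theorems needed to give FTFI capacity an operational meaning.

\end{document}
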